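# Robust zero-sum games: two payoff errors are easy, three are hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust-optimization equilibria, in the sense of Aghassi and Bertsimas, of two-person zero-sum games under the budgeted uncertainty of Bertsimas and Sim. Each payoff may be wrong by at most 1, and the absolute errors sum to at most Γ. We show that the threshold of tractability is exactly Γ = 2. For Γ ≤ 2, an ε-equilibrium can be computed in time polynomial in the input size and log(1/ε). For every fixed rational Γ > 2, the problem is PPAD-hard when the payoffs and ε are given in binary. The same dichotomy holds for every fixed finite family of error patterns that may be placed in any cells with any signs. For Γ ≥ 1, we also give an algorithm with running time $N^{O(\sqrt\Gamma)}$, where $N$ bounds the input size, the payoffs, Γ and 1/ε. Lowering the exponent to $\Gamma^{1/2-c}$ would give a subexponential algorithm for general bimatrix games at inverse-polynomial accuracy.

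**Key words.** Robust games – Zero-sum games – Budgeted uncertainty – Linear programming – PPAD

## 1. Introduction

### 1.1. Zero-sum games under payoff uncertainty

In the robust games of Aghassi and Bertsimas [2], the players know only a set containing the payoff matrices, and each maximizes his worst-case expected payoff. For polyhedral sets, [2] describes the equilibria by a multilinear system and proposes a penalty method for solving it. Section 6.3 of that paper observes that a zero-sum game generally loses its fixed-sum character under uncertainty, because the two players fear different matrices.

This observation puts in doubt a central attraction of robust optimization. A zero-sum game is a linear optimization problem (LP). Under the budgeted uncertainty of Bertsimas and Sim [3], the robust counterpart of an LP is again an LP, whatever the budget. We ask for which budgets the robust counterpart of a zero-sum *game* remains tractable.

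### 1.2. Earlier work on computation

Hayashi, Yamashita and Fukushima [9] and Luo [11] give complementarity formulations of robust equilibria. The closest complexity results are those of McMahan, Artiglio and Xie [12]. They prove PPAD-hardness for zero-sum games with entrywise uncertainty, using the uncertainty set to encode a general-sum game. They also give a polynomial algorithm when the worst-case loss is a sum of two terms, each depending on one player's strategy. Neither result settles the budgeted model. Its uncertainty set is specified by one number, and its worst-case loss couples the two strategies.

The *rank* of a bimatrix game $(B,C)$ is the rank of $B+C$. Kannan and Theobald [10] gave an approximation scheme for each fixed rank. Adsul et al. [1] solve games of rank one by binary search over a one-parameter family of LPs. Mehta [13] proved PPAD-hardness for rank three, and hardness for rank two was announced by Chen and Paparas, as reported in [1].

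With two errors, the worst-case matrix supporting an equilibrium can already have rank two (Example 1), and our family of LPs has two parameters. Fixed-point problems in two dimensions are PPAD-hard in general [13]. Our main task is to show that this one is not.

### 1.3. Contributions and structure of the paper

Section 2 sets up the model, in which all cells of the matrix are subject to the same error bound. Our results are as follows.

1. In Section 3, we compute an ε-equilibrium in time polynomial in the input size and log(1/ε) whenever the worst-case loss is the larger of two products of polyhedral norms. This covers all budgets Γ ≤ 2.
2. In Section 4, we prove PPAD-hardness for every fixed rational Γ > 2, with the data and ε in binary. More generally, we classify all fixed finite families of error patterns.
3. In Section 5, we give an approximation scheme with exponent $O(\sqrt\Gamma)$. We also embed every $d\times d$ bimatrix game, with polynomial loss of accuracy, at budget $d(d+1)/2$.

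### 1.4. Notation

A prime denotes transposition, and $S_m$ is the probability simplex in $\mathbb R^m$. We write $|x|$ for the $\ell_1$ norm and $\|A\|$ for $\max_{ij}|A_{ij}|$. The vector $x^\downarrow=(x_{(1)},x_{(2)},\dots)$ lists the absolute values of the entries of $x$ in nonincreasing order, followed by zeros.

## 2. Zero-sum games with sparse errors

Let $A\in\mathbb Q^{m\times n}$, and let $\mathcal D=-\mathcal D$ be a compact set of error matrices. The row player receives $A+E$ and the column player receives $-A-E$, for an unknown $E\in\mathcal D$. Their worst-case expected payoffs are

$$\rho_1(x,y)=x'Ay-\Phi(x,y),\qquad \rho_2(x,y)=-x'Ay-\Phi(x,y),$$

where $\Phi(x,y)=\max_{E\in\mathcal D}x'Ey$.

**Definition 1.** A pair $(x,y)\in S_m\times S_n$ is an ***ε-equilibrium*** if neither player can raise his worst-case expected payoff by more than ε by changing his mixed strategy.

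Exact equilibria exist by [2, Theorem 2]. The budgeted set is

$$\mathcal D_\Gamma=\Big\{E:\ |E_{ij}|\le1,\ \sum_{ij}|E_{ij}|\le\Gamma\Big\}.$$

It belongs to the following class.

**Definition 2.** A ***pattern*** of length $\ell$ is a nonincreasing rational vector $w\in(0,1]^\ell$. The error set of a finite nonempty family $\mathcal W$ of patterns is the convex hull of all matrices obtained by writing some or all entries of one pattern, with arbitrary signs, in distinct cells.

If $z_1\ge z_2\ge\cdots$ are the products $x_iy_j$, followed by zeros, then

$$\Phi(x,y)=\max_{w\in\mathcal W}\sum_l w_lz_l. \tag{1}$$

We call $\mathcal W$ *irredundant* if deleting any pattern changes the right side of (1) as a function of the nonincreasing, nonnegative sequence $z$. The set $\mathcal D_\Gamma$ comes from a single pattern of length $\lceil\Gamma\rceil$: it consists of $\lfloor\Gamma\rfloor$ ones, followed by the fractional part of Γ if that is nonzero.

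The two largest products are $x_{(1)}y_{(1)}$ and $\max\{x_{(1)}y_{(2)},x_{(2)}y_{(1)}\}$. Hence, if all patterns have length at most two,

$$\Phi(x,y)=\max\{\|x\|_\infty\, g(y),\ g(x)\,\|y\|_\infty\},\qquad g(x)=\max_{w\in\mathcal W}\big(w_1x_{(1)}+w_2x_{(2)}\big), \tag{2}$$

where $w_2=0$ for patterns of length one.

*Example 1.* Let $m=n=2$ and $\Gamma=2$, and let $A_{12}=-A_{21}=1/2$ with zero diagonal. Then $x'Ay=(x_1-y_1)/2$ and $\Phi=\max\{\|x\|_\infty,\|y\|_\infty\}$. The equilibria are the pairs with $x_1=y_1\ge1/2$.

Keeping only one of the two products in (2) gives $(x_1,y_1)=(1/2,1)$ or $(1,1/2)$, and neither is an equilibrium. For $1/2<x_1=y_1<1$, the only maximizer $E$ of $x'Ey$ that makes $x$ a best response in $A-E$ is $\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix}$, which has rank two.

## 3. Computing equilibria under two errors

Throughout this section,

$$\Phi(x,y)=\max\{\varphi_1(x)\psi_1(y),\ \varphi_2(x)\psi_2(y)\}. \tag{3}$$

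Here $\varphi_k$ and $\psi_k$ are norms whose unit balls are given as projections of rational polyhedra. They take values in $[1/R,1]$ on the simplices, for an integer $R\ge2$. We write $\varphi=(\varphi_1,\varphi_2)$ and $\psi=(\psi_1,\psi_2)$.

In this section only, $O(\cdot)$ and $\Omega(\cdot)$ hide factors bounded by fixed powers of $R$. We may assume that $1/\varepsilon$ is an integer. Put

$$\eta=\varepsilon R^{-C},\qquad \zeta=\eta^3,\qquad \xi=\eta^8,$$

where the absolute integer constant $C$ is large enough that one extra factor of η outweighs all hidden factors.

### 3.1. Certificates and their defects

**Definition 3.** A ***row certificate*** at level $v$ is a pair $(x,b)\in S_m\times\mathbb R^2_+$ such that

$$x'Aw+b'\psi(w)\ge v\qquad\forall w\in S_n.$$

A ***column certificate*** at level $v$ is a pair $(y,a)\in\mathbb R^n_+\times\mathbb R^2_+$ such that

$$a'\varphi(u)-u'Ay+v|y|\ge2\qquad\forall u\in S_m.$$

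We always write $p=\varphi(x)$ and $q=\psi(y)$.

One may think of $a$ and $b$ as prices on the norms. Dualizing the universal quantifiers describes each set of certificates by a linear system of polynomial size.

Multiply the first inequality, at $w=y/|y|$, by $|y|$, and add the second at $u=x$. This shows that *any* row certificate and *any* column certificate at the same level satisfy

$$a'p+b'q\ge2. \tag{4}$$

The case $y=0$ is immediate. Inequality (4) is a blocking relation in the sense of Fulkerson [7].

Certificates can be *raised* from level $v$ to level $v+h$, for $h\ge 0$. A column certificate needs no change, and in a row certificate we add $Rh$ to $b_1$.

**Definition 4.** Let $c\in\mathbb R^2$ be positive, with $1/(2R)\le c_1/c_2\le2R$. For a pair of certificates at one level, set

$$P_k=p_k/c_k,\qquad Q_k=q_kc_k,\qquad \alpha_k=a_kc_k,\qquad \beta_k=b_k/c_k.$$

The pair is ***θ-balanced*** at $c$ if $P_1,P_2,Q_1,Q_2,\alpha_1+\alpha_2$ and $\beta_1+\beta_2$ are all at most $1+\theta$.

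It has ***defect*** $k$ if $\beta_k(1-P_k)>\eta$, and ***defect*** $k^*$ if $\alpha_k(1-Q_k)>\eta$. It is ***negative*** if it has defect $1$ or $2^*$, and ***positive*** if it has defect $2$ or $1^*$.

Definition 4 and inequality (4) have two symmetries. One exchanges the indices 1 and 2. The other exchanges $(p,b,c_k)$ with $(q,a,1/c_k)$, and so exchanges defects $k$ and $k^*$. Each symmetry inverts $c_1/c_2$ and reverses signs.

**Lemma 1.** *Consider a θ-balanced pair with $\theta=O(\zeta)$.*

*(a) The sums $\alpha_1+\alpha_2$ and $\beta_1+\beta_2$ are $1+O(\theta)$. The products $\alpha_k|1-P_k|$ and $\beta_k|1-Q_k|$ are $O(\theta)$.*

*(b) If the pair is negative, then $\beta_2(1-P_2)$ and $\alpha_1(1-Q_1)$ are at most $\eta/2$. In particular, it is not positive.*

*(c) If the pair has no defect, then $(x,y/|y|)$ is an ε-equilibrium.*

*Proof.* Inequality (4) reads $\sum_k(\alpha_kP_k+\beta_kQ_k)\ge2$. Therefore

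$$\sum_k\alpha_k(1+\theta-P_k)+\sum_k\beta_k(1+\theta-Q_k)\le(1+\theta)\sum_k(\alpha_k+\beta_k)-2\le O(\theta).$$

All terms on the left are nonnegative, and (a) follows.

Defect 1 implies $1-P_1>\eta/2$. By (a), $\alpha_1=O(\theta/\eta)$. Thus $\alpha_2\ge1/2$ and $|1-P_2|=O(\theta)$. This proves (b) for defect 1. Applying both symmetries proves it for defect $2^*$.

For (c), choose $k$ with $\beta_k\ge1/3$. Then $P_k$ and $Q_k$ are at least $1-O(\eta)$. It follows that $t:=|y|\ge p_kq_k\ge1/2$, and that $c_1,c_2$ and their reciprocals are $O(1)$. Since there is no defect, all $w\in S_n$ and $u\in S_m$ satisfy

$$(1+\theta)\Phi(x,w)\ge\sum_k\beta_kp_k\psi_k(w)=\sum_kb_kP_k\psi_k(w)\ge b'\psi(w)-O(\eta),$$

$$(1+\theta)\Phi(u,y)\ge\sum_k\alpha_kq_k\varphi_k(u)=\sum_ka_kQ_k\varphi_k(u)\ge a'\varphi(u)-O(\eta).$$

With $\bar y=y/t$, the certificates now give

$$\rho_2(x,w)\le-v+O(\eta),\qquad \rho_1(u,\bar y)\le v-2/t+O(\eta).$$

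At $(x,\bar y)$ the two payoffs sum to $-2\Phi(x,\bar y)\ge-2(1+\theta)^2/t$. So the players' best gains from deviating, both nonnegative, sum to $O(\eta)\le\varepsilon$. □

### 3.2. A two-parameter family of LPs

Let $V=\lceil\|A\|\rceil+4R$. For $|v|\le V$ and $1/(2R)\le r\le2R$, let $s$ be the minimum of

$$\max\{p_1,\ rp_2,\ b_1+rb_2\}$$

over all row certificates at level $v$. Put $c(v,r)=(s,s/r)$.

Both coordinates of $c$ are at least $1/R$. The first is nondecreasing in $r$, and the second is nonincreasing in $r$. By these facts and by raising, a change of size $h\le\zeta$ in $v$ or $r$ changes each coordinate by a factor $1+O(h)$.

**Lemma 2.** *Given rational $(v,r)$, one can compute in polynomial time a pair of certificates at level $v$ and a number $\mu\in[0,2]$ such that, at $c=c(v,r)$,*

$$P_k\le1,\qquad\beta_1+\beta_2\le1,\qquad Q_k\le\mu,\qquad\alpha_1+\alpha_2\le2-\mu. \tag{5}$$

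*Necessarily $\mu=0$ if $v=-V$, and $\mu=2$ if $v=V$.*

*Proof.* Take a row certificate attaining $s$. The convex set

$$\{(\hat p,\hat b):\ \hat p\ge\varphi(\hat x)\text{ for some row certificate }(\hat x,\hat b)\}$$

misses the open set defined by $\hat p_1<c_1$, $\hat p_2<c_2$ and $\hat b_1/c_1+\hat b_2/c_2<1$. A separating functional is a nonnegative combination of the three functionals defining this open set. After scaling, we obtain $a\ge0$ and $\mu\ge0$ with $a'c+\mu=2$, such that

$$a'\varphi(\hat x)+\bar q'\hat b\ge2$$

for all row certificates, where $\bar q_k=\mu/c_k$.

For fixed $\hat x$, LP duality identifies the least feasible value of $\bar q'\hat b$ with

$$\max\{v|y|-\hat x'Ay:\ y\ge0,\ \psi(y)\le\bar q\}.$$

The feasible set here is compact and convex. By the minimax theorem, it contains a single $y$ for which $(y,a)$ is a column certificate. Thus (5) is feasible, and an LP finds a solution.

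If $v=-V$, the column certificate at $u=x$ gives $2\le a'p\le2-\mu$, so $\mu=0$. If $v=V$, then $\max_kc_k\ge b_1+b_2\ge4R$. Hence $c_k\ge2\ge2p_k$ for both $k$, and (4) gives $2\le(2-\mu)/2+\mu$, so $\mu=2$. □

Fix a deterministic implementation of Lemma 2. Color $(v,r)$ *light* if it returns $\mu<1$, and *dark* otherwise.

We use the grid whose columns are the multiples $v$ of ζ in $[-V,V]$. Its rows are the numbers $r=1+i\zeta\in[1,2R]$, for integer $i$, together with their reciprocals. The grid is exponentially large and is never constructed.

Call a grid edge a *crossing* if its ends have different colors. To each crossing we attach a pair of certificates as follows.

1. Bisect the edge until two points of different colors are within distance ξ.
2. Raise their certificates to the higher of their two levels.
3. Take the convex combination for which the values of μ average to 1.

By (5) and convexity, the result is $O(\xi)$-balanced at $c(v,r)$, for a point $(v,r)$ of the edge. We call $r$ its *location*. The crossing is *positive* or *negative* if this pair is, and *solved* otherwise.

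No crossing in the top row $r=2R$ is positive. Indeed, there $P_1\le P_2/2$, so Lemma 1(a) gives $\alpha_1=O(\xi)$ and then $|1-P_2|=O(\xi)$. Symmetrically, no crossing in the bottom row is negative.

### 3.3. Separating the signs in a column

We have no useful bound on the number of crossings in a column. However, all their certificates have the same level, so (4) links them to one another. This controls their signs.

**Lemma 3.** *For any column, one can compute in polynomial time a partition of its edges into polynomially many runs of consecutive edges, such that no run contains both a positive and a negative crossing.*

*Proof.* We will mark polynomially many grid points, including both ends of the column. The two edges on each side of a mark form runs of length one. The other edges form maximal runs, and we call the pairs attached to their crossings *interior*. It suffices to put a mark between any two interior pairs of opposite signs. There are four combinations of defects to separate.

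*Step 1: defects $1$ and $2$.* Minimizing over the row certificates at this level, define

$$F(r)=\min\,[\,b_1+r(b_2+p_2)\,],\qquad G(r)=\min\,[\,b_1+p_1+rb_2\,].$$

These functions are concave and nondecreasing, and LPs evaluate them. A pair at location $r$, with $c=(s,s/r)$, supplies the bounds

$$F(\lambda r)\le s[\beta_1+\lambda(\beta_2+P_2)],\qquad G(\lambda r)\le s[\beta_1+P_1+\lambda\beta_2] \tag{6}$$

for all $\lambda>0$.

Suppose that the pair has defect 1. Then $\beta_1>\eta$, $P_1<1-\eta/2$ and $\alpha_1=O(\xi/\eta)$. Apply (4) to its column certificate and an arbitrary row certificate $(\hat x,\hat b)$. Since $\hat p_1\le R\hat p_2$,

$$2s\le\alpha_1\hat p_1+\alpha_2r\hat p_2+Q_1\hat b_1+Q_2r\hat b_2\le(1+O(\xi/\eta))\,[\hat b_1+r(\hat b_2+\hat p_2)].$$

Hence

$$F(r)\ge s\,(2-O(\xi/\eta)). \tag{7}$$

The difference quotients of $F$ on successive edges are nonnegative and nonincreasing. By binary search, split the column greedily into maximal blocks in which the last quotient is at least $3/4$ of the first. The quotients have polynomial bit size, so there are polynomially many blocks. Mark their ends.

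Let our pair be interior, and let $r^-$ be the lower end of its block. Then $r-r^-=\Omega(\zeta)$, and (6) and (7) give

$$\frac{F(r)-F(r^-)}{r-r^-}\ge\frac sr\Big(1+\beta_2-O\big(\xi/(\eta\zeta)\big)\Big).$$

By concavity, the first quotient in the block is at least this large. Since $\beta_2\le1+O(\xi)$, the last quotient is at least $\beta_2s/r$. For every $\lambda\ge1$ with $\lambda r$ in the block, it follows that

$$F(\lambda r)\ge s\,[\,2-O(\xi/\eta)+(\lambda-1)\beta_2\,].$$

On the other hand, (6) gives

$$G(\lambda r)\le s\,[\,2-\eta/2+O(\xi)+(\lambda-1)\beta_2\,].$$

Thus $F>G$ from the location of any interior pair with defect 1 up to the top of its block.

Exchanging the indices replaces $F$ by $r\mapsto rG(1/r)$ and gives a second system of blocks, whose ends we also mark. In that system, $G>F$ from the location of any interior pair with defect 2 down to the bottom of its block.

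Consider a block of the common refinement.

- If $F>G$ at its bottom, it contains no interior pair with defect 2.
- If $F\le G$ at its top, it contains no interior pair with defect 1.
- Otherwise, bisection finds consecutive grid points with $F\le G$ at the lower and $F>G$ at the upper. Mark both. The interior pairs of this block with defect 1 lie above them, and those with defect 2 lie below.

*Step 2: defects $1^*$ and $2^*$.* Step 1 used only balancedness, inequality (4), the bound $R$ on ratios of norms, and minimization over certificates by LP. It therefore applies with row and column certificates exchanged. The grid is invariant under $r\mapsto1/r$.

*Step 3: defects $1$ and $1^*$.* Let $2\bar c$ be the minimum of $b_2+p_2$ over row certificates with $b_1=0$. Such certificates exist, since $b_2$ may be large. The function $F(r)/(2r)$ is nonincreasing and at most $\bar c$. Mark the first grid point, if any, at which each of the following monotone conditions holds:

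$$\text{(i)}\ \ \frac{F(r)}{2r}<(1-\eta^5)\,\bar c,\qquad\qquad\text{(ii)}\ \ c_2(v,r)<(1-\eta^5/2)\,\bar c.$$

Take an interior pair with defect 1 at location $r$. By (7),

$$c_2\le(1+O(\xi/\eta))\,\frac{F(r)}{2r}. \tag{8}$$

If the grid point $\lambda r$ is at least one full edge above $r$, then (6), (8) and $\beta_1>\eta$ give

$$\frac{F(\lambda r)}{2\lambda r}\le c_2\Big[1-\frac{\beta_1}2\Big(1-\frac1\lambda\Big)+O(\xi)\Big]\le(1-\Omega(\eta^4))\,\bar c.$$

So (i) holds at every such grid point. The location $r$ is at least two edges from every mark, so it lies above the mark for (i). Hence (i) holds at $r$ itself. By (8), so does (ii).

Now take a pair with defect $1^*$. Then $1-Q_1>\eta/2$, so $\beta_1=O(\xi/\eta)$. Since $\psi_1\le R\psi_2$ on $S_n$, replacing $b$ by $(0,b_2+Rb_1)$ gives another row certificate. Therefore

$$2\bar c\le b_2+Rb_1+p_2\le(2+O(\xi/\eta))\,c_2,$$

and (ii) fails at its location. Thus the mark for (ii) separates the interior pairs of these two kinds.

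*Step 4: defects $2$ and $2^*$.* Exchange the indices in Step 3. □

### 3.4. The algorithm

We now apply the standard divide-and-conquer search on boundary parities (see [4]). Ordinarily this search must scan an entire grid line at each step. Lemma 3 removes that cost.

**Theorem 1 (Computation for Two Products).** *Let Φ have the form (3), with polyhedral norms taking values in $[1/R,1]$ on the simplices. Then an ε-equilibrium can be computed in time polynomial in the input size, $\log R$ and $\log(1/\varepsilon)$.*

*Proof.* The algorithm stops whenever it meets a solved crossing, by Lemma 1(c).

For the analysis, label each unsolved crossing by its sign. Label the solved crossings so that each run of Lemma 3 carries a single label, the bottom row carries only $+$, and the top row carries only $-$.

For any segment of a column, we can compute the parity of the number of $+$ labels, or else find a solved crossing. To do so, intersect the segment with each run. A piece whose ends have the same color contains an even number of crossings and contributes nothing. In any other piece, bisection finds a crossing, which is either solved or reveals the label of the run. In the bottom row, the parity of a segment is determined by the colors of its ends.

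By Lemma 2, the left column is light and the right column is dark. Hence the boundary of the grid carries an odd number of $+$ labels. Repeatedly cut along a middle column and keep a half with odd boundary parity. When a strip of width one remains, do the same with its horizontal edges, which we evaluate directly.

After polynomially many steps we reach a cell with an odd number of $+$ labels. Every cell has an even number of crossings, so this cell also has a $-$ label. Unless one of these crossings is solved, we obtain a positive pair and a negative pair.

Raise both pairs to the level of the right side of the cell, and use the value of $c$ at one of its corners. The two pairs and all their convex combinations are then $O(\zeta)$-balanced. If either pair has now lost its defects, we are done. Otherwise they keep their signs, by Lemma 1(b), because each defect expression has changed by $O(\zeta)$.

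Bisect the segment between the two pairs, keeping one positive end and one negative end. The quantities $\alpha_k,\beta_k,P_k,Q_k$ are bounded by 2. By the triangle inequality, they are 4-Lipschitz in the mixing weight. Lemma 1(b) therefore shows that the weights of a positive and a negative pair differ by $\Omega(\eta)$. After polynomially many bisections, we must meet a pair with no defect, and Lemma 1(c) applies. □

## 4. Hardness beyond two errors

### 4.1. Review for bimatrix games of rank two

We use two published facts.

- It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for maximum, addition and multiplication by a constant [13].
- There is a polynomial π such that an exact equilibrium of a bimatrix game of size $L$ can be computed in polynomial time from any $2^{-\pi(L)}$-equilibrium [5, 6].

The next lemma is the result announced by Chen and Paparas. For completeness we prove it, using Mehta's idea of evaluating the circuit by a parametric LP.

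**Lemma 4.** *Finding a Nash equilibrium of a bimatrix game of rank at most two is PPAD-hard.*

*Proof.* Clip the outputs of the circuit to $[0,1]$, so that it maps all of $\mathbb R^2$ into $[0,1]^2$. Write it as

$$z_i=\max\{0,(Dz+K\lambda+h)_i\},\qquad i=1,\dots,n.$$

Here $\lambda\in\mathbb R^2$ is the input, $D$ is strictly lower triangular, and $z_{\rm out}=(z_{n-1},z_n)$ is the output. Denote the solution by $z(\lambda)$.

Define $g_i=1+2\sum_{j>i}g_j|D_{ji}|$ and $\Lambda=1+2\sum_ig_i$. For fixed λ, let

$$\nu(z)=\max\{0,\ \max_i(Dz+K\lambda+h-z)_i\}.$$

We claim that $z(\lambda)$ is the unique minimizer of $g'z+\Lambda\nu(z)$ over $z\ge0$.

Put $r_i=z_i-\max\{0,(Dz+K\lambda+h)_i\}$, so that $r_i\ge-\nu(z)$. There is a diagonal matrix Θ, with entries in $[0,1]$, such that $(I-\Theta D)(z-z(\lambda))=r$. Solve $\omega'(I-\Theta D)=g'$. Backward induction gives $1\le\omega_i\le2g_i$. Hence

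$$g'(z-z(\lambda))+\Lambda\nu(z)=\omega'r+\Lambda\nu(z)\ge\sum_i\max\{r_i,0\}+\nu(z).$$

The right side is positive unless $r=0$. This proves the claim.

Let $Z\ge1$ be a bound, of polynomial bit size, on $|z(\lambda)|$ for $\lambda\in[0,3]^2$. Player 1 chooses $z\ge0$ with $z_{n-1}+z_n+\sum_{i\le n-2}z_i/Z\le3$. Player 2 chooses $w\ge0$ with $|w|\le\Lambda$. Their payoffs are

$$-g'z-w'(Dz+h-z)\qquad\text{and}\qquad g'z+w'(Dz+Kz_{\rm out}+h-z).$$

Both strategy sets are simplices, so this is a bimatrix game on their vertices. The payoffs sum to $w'Kz_{\rm out}$, so its rank is at most two.

At an equilibrium, freeze $\lambda=z_{\rm out}\in[0,3]^2$. Then $(z,w)$ is a saddle point of $g'z+w'(Dz+K\lambda+h-z)$. Hence $z$ minimizes $g'z+\Lambda\nu(z)$ over player 1's simplex. That simplex contains $z(\lambda)$, so $z=z(\lambda)$, and λ is a fixed point. □

### 4.2. Embedding a bimatrix game

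The error set treats all cells alike, so a reduction cannot choose which payoffs are uncertain. Instead, we use the nominal matrix to confine the players to a region in which the worst errors always fall in the same cells.

**Definition 5.** A ***window*** for $\mathcal W$ consists of rational vectors $x^0\in\mathbb R^k$ and $y^0\in\mathbb R^l$, a rational matrix $W\in[0,1]^{k\times l}$, and a rational radius $\delta>0$, with two properties.

1. The entries of $x^0$ and $y^0$ are at least δ, and $|x^0|,|y^0|\le1/4$.
2. For nonnegative vectors $x,y$ of any lengths, within δ in each coordinate of $(x^0,0,\dots,0)$ and $(y^0,0,\dots,0)$, formula (1) gives
$$\Phi(x,y)=\sum_{i\le k,\ j\le l}W_{ij}x_iy_j.$$

**Lemma 5.** *Given a window, let $(B,C)$ be a rational $m\times n$ bimatrix game with $B+C=-2F'WG$, where $F$ and $G$ are rational. Put $\tau=\delta/\max\{1,\|F\|,\|G\|\}$, and let $0<\varepsilon\le1$. One can construct a matrix $A$ such that every ε-equilibrium of its robust game yields a $3\varepsilon/\tau^2$-equilibrium of $(B,C)$.*

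*Both steps take time polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$. The matrix $A$ has $O(m+n+1/\delta)$ rows and columns, and $\|A\|$ is polynomially bounded in $m,n,\|B\|,\|C\|,1/\tau$ and $1/\varepsilon$.*

*Proof.* *Step 1: the game inside the window.* For $u\in S_m$, define a probability vector $x(u)$ with three blocks. The first is $x^0+\tau Fu$, the second is $\tau u$, and the third spreads the remaining mass evenly over $\lceil1/\delta\rceil$ coordinates. Define $y(w)$ for $w\in S_n$ in the same way, using $y^0$ and $G$. These vectors lie in the window. Hence, for suitable vectors $f$ and $g$,

$$\Phi(x(u),y(w))=-\tfrac12\tau^2u'(B+C)w+f'u+g'w.$$

Choose a matrix $H$, supported on the two second blocks, with

$$x(u)'Hy(w)=\tfrac12\tau^2u'(B-C)w+f'u-g'w.$$

Let $\pi_1=x'Hy-\Phi$ and $\pi_2=-x'Hy-\Phi$. On $X=x(S_m)$ and $Y=y(S_n)$, these payoffs are

$$\tau^2u'Bw-2g'w\qquad\text{and}\qquad\tau^2u'Cw-2f'u.$$

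Neither player controls the last term of his own payoff. It therefore suffices to find a $3\varepsilon$-equilibrium of $(\pi_1,\pi_2)$ on $X\times Y$.

*Step 2: describing $X$ and $Y$.* Write $x(u)=Tu$, with $T$ column-stochastic. For a probability vector $x$ with second block $z$, let $e(x)=x-Tz/\tau$. This linear map vanishes on $X$. The mass of $z/\tau$ differs from 1 by at most $|e(x)|$. Normalizing $z/\tau$ thus shows that the $\ell_1$ distance from $x$ to $X$ is at most $2|e(x)|$; the bound is trivial if $z=0$.

Let the rows of $M$ be the coordinate functionals of $\pm e$, multiplied by twice the length of $x$. Then $Mx=0$ on $X$, and

$$\operatorname{dist}(x,X)\le\max_i(Mx)_i$$

for all probability vectors $x$. Define $\hat M$ likewise for $Y$.

*Step 3: confining the players.* Let $h=1+\|H\|$, $\sigma=\varepsilon/(16h)$ and $\Lambda=6h/\sigma^2$. With $J$ denoting all-ones matrices, put

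$$A=\begin{pmatrix}H&0\\0&0\end{pmatrix}+\Lambda A_0,\qquad A_0=\begin{pmatrix}0&\sigma J-M'\\ \hat M-\sigma J&0\end{pmatrix}.$$

Pad $H$, $X$ and $Y$ with zeros. On the enlarged simplices, $\pi_1$ and $\pi_2$ are bounded by $h$ in absolute value. They are $h$-Lipschitz in each argument for the $\ell_1$ norm.

Let $x=(x^a,x^b)$ and $y=(y^a,y^b)$ form an ε-equilibrium, where the superscript $b$ marks the new actions. For $\hat x\in X$ and $\hat y\in Y$,

$$\hat x'A_0y=\sigma|y^b|\ge0,\qquad x'A_0\hat y=-\sigma|x^b|\le0. \tag{9}$$

Adding the two equilibrium conditions gives

$$\max_i(A_0y)_i-\min_j(A_0'x)_j\le(4h+2\varepsilon)/\Lambda\le\sigma^2.$$

The maximum is nonnegative by (9), so all entries of $A_0'x$ are at least $-\sigma^2$. It follows that $|x^b|\le\sigma$ and $(Mx^a)_i\le\sigma|x^a|+\sigma^2$. Thus $x^a/|x^a|$ is within $2\sigma$ of $X$, and $x$ is within $4\sigma$ of some $\bar x\in X$. Likewise, $y$ is within $4\sigma$ of some $\bar y\in Y$. LPs find these points.

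By (9), the column player's deviation to $\bar y$ shows that $\Lambda x'A_0y\le4h\sigma+\varepsilon$. The row player's deviation to any $\hat x\in X$ then shows that

$$\pi_1(\hat x,y)\le\pi_1(x,y)+4h\sigma+2\varepsilon.$$

Replacing $(x,y)$ by $(\bar x,\bar y)$ costs at most $12h\sigma$, so $\pi_1(\hat x,\bar y)\le\pi_1(\bar x,\bar y)+3\varepsilon$. The argument for the column player is symmetric. □

### 4.3. The dichotomy

**Theorem 2 (Threshold of Tractability).** *Fix an irredundant finite family $\mathcal W$ of patterns. Consider the problem of finding an ε-equilibrium, given $A$ and ε in binary. If every pattern has length at most two, the problem is solvable in polynomial time. Otherwise it is PPAD-hard.*

*In particular, for a fixed rational budget $\Gamma>0$, it is solvable in polynomial time if $\Gamma\le2$ and PPAD-hard if $\Gamma>2$.*

*Proof.* The first assertion follows from (2) and Theorem 1, with $R=O(m+n)$.

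For the second, let $w$ be a longest pattern, of length $\ell\ge3$. By irredundancy and continuity, it is the unique maximizer in (1) at some rational $z_1>\cdots>z_\ell>0$. For a small rational $\gamma>0$, put

$$x^0=\gamma\,(1,\ z_\ell/z_1),\qquad y^0=\gamma\,(z_1,\dots,z_{\ell-1}).$$

Up to the factor $\gamma^2$, the $\ell$ largest products are $z_1,\dots,z_{\ell-1}$ in the first row and $z_\ell$ in cell $(2,1)$. All other products are strictly smaller. These strict inequalities persist under small perturbations, and so does the optimality of $w$. We obtain a window whose radius depends only on $\mathcal W$, with

$$W=\begin{pmatrix}w_1&w_2&\cdots&w_{\ell-1}\\ w_\ell&0&\cdots&0\end{pmatrix}.$$

Since $\ell\ge3$, this matrix has rank two. For any game $(B,C)$ of rank at most two, Gaussian elimination gives $F$ and $G$ with $B+C=-2F'WG$. Apply Lemma 5 with ε small enough to recover an exact equilibrium of $(B,C)$. Such an ε has polynomial bit size, and Lemma 4 completes the proof. □

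## 5. Larger budgets

The reduction in Theorem 2 uses exponentially large payoffs and an exponentially small ε. When both are polynomially bounded, every fixed budget is tractable. The exponent grows only as $\sqrt\Gamma$, because the worst errors lie in the union of about $\sqrt\Gamma$ rows and $\sqrt\Gamma$ columns.

**Theorem 3 (Dependence on the Budget).** *Let the rational budget $\Gamma\ge1$ be part of an input of length $L$, and put $N=L+\Gamma+\|A\|+1/\varepsilon$.*

*(a) An ε-equilibrium can be computed in time $N^{O(\sqrt\Gamma)}$.*

*(b) Finding an $\varepsilon_0$-equilibrium of a $d\times d$ bimatrix game with payoffs in $[0,1]$ reduces in polynomial time to an instance with $\Gamma=d(d+1)/2$ and $N=(d/\varepsilon_0)^{O(1)}$.*

*Proof.* (a) Let $k=\lceil\sqrt\Gamma\rceil$. Let $\mathcal T$ consist of the arrays whose nonzero entries form the pattern of $\mathcal D_\Gamma$ and whose rows and columns are nonincreasing. Then

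$$\Phi(x,y)=\max_{T\in\mathcal T}\,(x^\downarrow)'Ty^\downarrow.$$

Every $T\in\mathcal T$ vanishes when both indices exceed $k$. It is determined by the lengths of its first $k$ rows and columns and by the position of its fractional entry. Hence $\mathcal T$ has at most $(\Gamma+2)^{2k+1}$ elements.

Put $\delta=\varepsilon/2$, and consider an auxiliary game with three players. The first two choose $x$ and $y$ and receive

$$x'Ay-(x^\downarrow)'Ty^\downarrow-\delta\|x\|_2^2\qquad\text{and}\qquad-x'Ay-(x^\downarrow)'Ty^\downarrow-\delta\|y\|_2^2.$$

The third chooses $T\in\operatorname{conv}\mathcal T$ to maximize $(x^\downarrow)'Ty^\downarrow$. Each payoff is continuous, and concave in its owner's variable. So an equilibrium $(x^*,y^*,T^*)$ exists [14]. We have $(x^\downarrow)'T^*y^\downarrow\le\Phi(x,y)$ everywhere, with equality at $z^*=(x^*,y^*)$. Hence $z^*$ is a δ-equilibrium of the robust game.

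We recover $z^*$ approximately by guessing $4k$ numbers. For a quadruple $\theta=(s,t,e,f)$ of nonincreasing vectors in $[0,1]^k$, and for $z=(x,y)$, define

$$\begin{aligned}\Psi_\theta(z)={}&\max_{T\in\mathcal T}\Big[\sum_{i\le k}s_i(Ty^\downarrow)_i+\sum_{j\le k}t_j(T'x^\downarrow)_j-\sum_{i,j\le k}T_{ij}s_it_j\Big]\\&+\sum_{i\le k}\big(e_ix_{(i)}+f_iy_{(i)}\big)+\delta\|z\|_2^2.\end{aligned}$$

This function is convex, since the order statistics carry nonnegative, nonincreasing weights. Let $\theta^*$ be given by

$$s_i=x^*_{(i)},\qquad t_j=y^*_{(j)},\qquad e_i=\sum_{j>k}T^*_{ij}y^*_{(j)},\qquad f_j=\sum_{i>k}T^*_{ij}x^*_{(i)}.$$

The bracket is linear in $T$, so substituting $T^*$ bounds $\Psi_{\theta^*}$ from below. The bound is exact at $z^*$, and up to a constant it equals

$$(x^\downarrow)'T^*y^{*\downarrow}+(x^{*\downarrow})'T^*y^\downarrow+\delta\|z\|_2^2.$$

Adding the first two players' optimality conditions, and using strong concavity, we obtain

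$$\Psi_{\theta^*}(z)-\Psi_{\theta^*}(z^*)\ge x'Ay^*-(x^*)'Ay+\delta\|z-z^*\|_2^2. \tag{10}$$

Now define the convex function

$$\Delta_\theta(z)=\max_{\hat z\in S_m\times S_n}\big[\Psi_\theta(z)-\Psi_\theta(\hat z)+\hat x'Ay-x'A\hat y\big].$$

By (10), $\Delta_{\theta^*}(z^*)=0$ and $\Delta_{\theta^*}(z)\ge\delta\|z-z^*\|_2^2$.

Round $\theta^*$ down to a quadruple θ on the grid of mesh ν. This changes Ψ, and hence Δ, by $O(k^2\nu)$ uniformly. Any $z$ that minimizes $\Delta_\theta$ to within ν therefore satisfies $\delta\|z-z^*\|_2^2=O(k^2\nu)$. For a suitable $\nu=N^{-O(1)}$, such a $z$ is an ε-equilibrium.

We enumerate the $N^{O(k)}$ grid quadruples. For each, we minimize $\Delta_\theta$ by the ellipsoid method [8], evaluating it by a convex quadratic program of size $N^{O(k)}$. We then test the result by solving the two best-response LPs.

(b) First round the payoffs to multiples of $1/\lceil8/\varepsilon_0\rceil$. It suffices to find an $\varepsilon_0/2$-equilibrium of the rounded game $(B,C)$.

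Let $\gamma=1-1/(2d)$, and put $x^0_i=y^0_i=\gamma^i/(4d)$ for $i\le d$. The Γ largest products are those with $i+j\le d+1$. They exceed all other products by at least

$$\frac{\gamma^{d+1}(1-\gamma)}{16d^2}\ge\frac1{128d^3}.$$

Perturbing the coordinates by at most $1/(300d^3)$ changes each product by at most that amount. So we have a window of this radius, where $W_{ij}=1$ for $i+j\le d+1$ and $W_{ij}=0$ otherwise.

The matrix $W$ is invertible. Each row of $W^{-1}$ has at most two nonzero entries, equal to $\pm1$. Apply Lemma 5 with $F=I$, $G=-W^{-1}(B+C)/2$ and $\varepsilon=\tau^2\varepsilon_0/6$. Here $1/\tau=O(d^3)$, which gives the bound on $N$. □

*Remark.* Suppose that the exponent in (a) could be lowered to $O(\Gamma^{1/2-c})$, for some $0<c<1/2$. By (b), all $d\times d$ bimatrix games with payoffs in $[0,1]$ could then be solved to inverse-polynomial accuracy in time $2^{O(d^{1-2c}\log d)}$. Support enumeration takes exponential time in $d$, and we know of no algorithm achieving the smaller bound.

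## 6. Conclusions

Under budgeted uncertainty, an LP stays tractable for every budget. A zero-sum game stays tractable at high accuracy up to a budget of two, and it is PPAD-hard for every fixed rational budget beyond that. The general computation method of [2] can therefore be replaced by a polynomial algorithm when at most two payoffs may be wrong. It cannot be so replaced when three may be wrong, unless all of PPAD is solvable in polynomial time.

Our algorithm uses the fact that (3) contains only two products. We do not know the complexity when there are three or more. In particular, we leave open the case of a single error whose bound $d_{ij}$ depends on the cell, for which $\Phi(x,y)=\max_{ij}d_{ij}x_iy_j$.
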